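# A capacity threshold for the deep solver for backward stochastic Volterra integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error of the deep BSVIE solver of Gnoatto, García Trillos and Andersson depends on the expressiveness of its networks. We consider smooth coupled systems with additive noise whose coefficients involve the diagonal $Z_{s,s}$, with no restriction on the horizon or the strength of the coupling. The solver's own loss, with time step $h$, is minimized over $\Lambda$-Lipschitz networks. In dimension $d\ge3$ the root-mean-square error of the minimizers is at most of order $\min\{1,(\Lambda^2h)^{1/3}\}$, and under an explicit non-degeneracy condition it is exactly of this order. The error therefore *increases* with capacity, the order for fixed $\Lambda$ is $1/3$ rather than $1/2$, and the minimizers converge if and only if $\Lambda=o(h^{-1/2})$. Dimensions one and two have different sharp rates, set by Brownian occupation times. When the state at the evaluation date can be dropped from the network input, doing so restores order $1/2$.

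## 1 Introduction

Backward stochastic Volterra integral equations (BSVIEs) have a control field $Z_{t,s}$ indexed by an evaluation date $t$ and a running time $s$. In time-inconsistent control the equilibrium strategy is a function of the diagonal $Z_{s,s}$, which therefore enters both the forward dynamics and the driver [2].

Consider first a decoupled equation in which the diagonal is absent. The solver of Gnoatto, García Trillos and Andersson [1] uses two networks,
$$Y_t\approx\mathcal Y(t,X_t),\qquad Z_{t,s}\approx\mathcal Z(t,s,X_t,X_s).$$
It runs an Euler scheme from every evaluation date to the horizon and minimizes the averaged squared mismatch $L$ in the free term. Theorem 4.2 of [1] bounds the mean-square error by $C(h+L)$. Enlarging the networks lowers the minimal loss, so it can only improve this guarantee.

The solver is also proposed for equations that contain the diagonal, such as the following two.

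**Example 1.1 (A linear driver).** Let $X=x_0+W$, let $\lambda\in\mathbb R^d\setminus\{0\}$, let $g\in C_b^\infty$ be non-constant, and consider
$$Y_t=g(X_T)+\int_t^T\lambda^\top Z_{s,s}\,ds-\int_t^TZ_{t,s}^\top dW_s .$$

**Example 1.2 (A controlled drift).** Let $b(v)=\lambda(\tanh v_1,\dots,\tanh v_d)^\top$ with $\lambda\in\mathbb R\setminus\{0\}$, and let $w\in\mathbb R^d\setminus\{0\}$. Consider $dX_s=b(Z_{s,s})ds+dW_s$ and
$$Y_t=t\sin(w^\top X_T)+\int_t^T t\Big(\tfrac12|w|^2\sin(w^\top X_s)-\cos(w^\top X_s)\,w^\top b(Z_{s,s})\Big)ds-\int_t^TZ_{t,s}^\top dW_s .$$
This is an additive-noise analogue of Example 3 in [1]. Its solution is $Y_t=t\sin(w^\top X_t)$.

For such equations we ask: *how expressive may the networks be, relative to the time step, before minimizing the loss stops solving the equation?* We measure expressiveness by the Lipschitz constant $\Lambda$. For both examples, and for every system satisfying Assumptions 1 and 2 below, the answer is as follows. Errors are root-mean-square and saturate at order one.

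| Input of $\mathcal Z$ | Exact order of the error | Convergence if and only if |
|---|---|---|
| $(t,s,X_t,X_s)$, $d\ge3$ | $(\Lambda^2h)^{1/3}$ | $\Lambda\ll h^{-1/2}$ |
| $(t,s,X_t,X_s)$, $d=2$ | $(\Lambda^2h/\log\frac1h)^{1/3}$ | $\Lambda\ll (\frac1h\log\frac1h)^{1/2}$ |
| $(t,s,X_t,X_s)$, $d=1$ | $(\Lambda^{3/2}h)^{2/5}$ | $\Lambda\ll h^{-2/3}$ |
| $(t,s,X_s)$, any $d$ | $(\Lambda h)^{1/2}$ | $\Lambda\ll h^{-1}$ |

The last row applies when the free term does not depend on $X_t$.

Informally, the mechanism is this. The exact solution has loss close to $hJ$, where $J$ is an integrated squared Hessian. Falsifying the diagonal by an amount $\delta$ changes the equation being solved, and can lower $J$ by a multiple of $\delta$. A $\Lambda$-Lipschitz network can confine the falsification to $|s-t|+|X_s-X_t|\lesssim\delta/\Lambda$. The price, in units of $h$, is $\delta^2$ times the expected number of grid steps that the path spends in this neighbourhood. Balancing gain and price gives the table. The main work is to prove that no network can do better.

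Well-posedness of BSVIEs with diagonal dependence is studied in [2, 3], and Hamaguchi [4] points out that the diagonal is not defined without regularity in $t$. Euler schemes are analysed in [5, 6, 7], and a backward neural scheme in [8]. These numerical results do not allow $Z_{s,s}$ in the coefficients. Whether the solver of [1] converges for coupled systems is left open in [1, Section 6.2].

For BSDEs, a posteriori estimates go back to [10, 11]. Like [12, 13], we use a smooth solution of the associated PDE in place of weak-coupling conditions. The Hessian term in an Euler loss was identified by Park and Tu [14] as a source of bias for *one-step* losses; see also [15]. For full-horizon losses, which the solver of [1] uses, they show that the discretization effect vanishes as $h\to0$. We show that the diagonal allows a network to exploit this vanishing term.

Our contributions are the following.

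1. We prove an error bound for the unmodified loss on coupled systems, with explicit dependence on $\Lambda$ and on the optimization gap. The free term may depend on $X_t$.
2. We prove a matching lower bound for all near-minimizers. It holds for each fixed non-degenerate system, uniformly in $\Lambda$ and $h$.
3. We show that when the dimension is of the order of the number of time steps, a bounded Lipschitz constant can already give an error of order one.

Section 2 states the assumptions and Section 3 the discrete problem. Section 4 contains the main theorem and its proof. Section 5 treats neural networks and high dimension, and Section 6 verifies the non-degeneracy condition. One technical lemma is proved in Appendix A.

## 2 Preliminaries

Let $T>0$, $x_0\in\mathbb R^d$, and let $W$ be a $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $A:B=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$ for the $L^2(\mathbb P)$ norm. The heat semigroup is $P_r\varphi(x)=\mathbb E\varphi(x+W_r)$. Functions in $C_b^\infty$ are bounded together with all their derivatives. Constants $c,C>0$ depend on the system, but never on $h$, $\Lambda$ or the networks.

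### 2.1 A coupled FSDE-BSVIE

We study the coupled system of [1, Section 2.2] with additive noise:
$$
\begin{cases}
X_t=x_0+\int_0^tb(s,X_s,Y_s,Z_{s,s})\,ds+W_t,\\[2pt]
Y_t=g(t,X_t,X_T)+\int_t^Tf(t,s,X_s,Y_s,Z_{t,s},Z_{s,s})\,ds-\int_t^TZ_{t,s}^\top dW_s .
\end{cases}\tag{2.1}
$$
The last argument of $b$ and $f$ is denoted by $v$.

**Assumption 1.** We have $b,g\in C_b^\infty$. The driver $f$ is defined for $(t,s)\in[0,T]^2$ and is smooth, its derivatives of every positive order are bounded, and $f(\cdot,\cdot,\cdot,0,0,0)$ is bounded.

For a function $u(t,s,\xi,x)$, the symbol $\nabla$ acts on $x$, and we set
$$\bar u(s,x)=u(s,s,x,x),\qquad \bar z(s,x)=(\nabla u)(s,s,x,x).$$
We need the PDE of [2] with a perturbed diagonal. For $m\in C_b^\infty([0,T]\times\mathbb R^d;\mathbb R^d)$ and $|\delta|\le1$, consider
$$
\begin{cases}
\partial_su+\frac12\operatorname{tr}\nabla^2u+b(s,x,\bar u,\bar z+\delta m)^\top\nabla u+f(t,s,x,\bar u,\nabla u,\bar z+\delta m)=0,\\
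u(t,T,\xi,x)=g(t,\xi,x).
\end{cases}\tag{2.2}
$$

**Theorem 2.1.** *Under Assumption 1, equation (2.2) has a unique solution $u^\delta\in C_b^\infty$. It is $C_b^\infty$ jointly in $(\delta,t,s,\xi,x)$.*

*Proof.* The argument is standard. Write (2.2) as
$$u(s)=P_{T-s}g+\int_s^TP_{r-s}H(r,u(r))\,dr,$$
where $H$ collects the terms with $b$ and $f$. Let $|\cdot|_k$ be the $C_b^k$ norm in $(\delta,t,\xi,x)$, and put $[w]_k=|w|_k+|\nabla w|_k$. The map $H(r,\cdot)$ is locally Lipschitz from $[\cdot]_k$ to $|\cdot|_k$, and $[P_r\varphi]_k\le Cr^{-1/2}|\varphi|_k$. A contraction gives local existence and uniqueness for every $k$.

Since $b$ is bounded, $|H(r,w)|_0\le C(1+[w]_0)$. For $k\ge1$ the chain rule gives $|H(r,w)|_k\le C_k(1+[w]_k)$, where $C_k$ depends on a bound for $[w]_{k-1}$. Grönwall's inequality with kernel $(r-s)^{-1/2}$ and induction on $k$ bound $[u(s)]_k$ on all of $[0,T]$. Derivatives in $s$ follow from the equation. ∎

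Let $X^\delta$ solve
$$dX^\delta_s=b^\delta(s,X_s^\delta)\,ds+dW_s,\qquad X^\delta_0=x_0,\qquad b^\delta=b(\cdot,\cdot,\bar u^\delta,\bar z^\delta+\delta m).$$
Write $u=u^0$ and $X=X^0$. By Itô's formula, $Y_t=\bar u(t,X_t)$ and $Z_{t,s}=\nabla u(t,s,X_t,X_s)$ solve (2.1). This is the solution to be approximated.

### 2.2 The curvature energy

Define
$$J_m(\delta)=\frac12\int_0^T\!\!\int_t^T\mathbb E\big|\nabla^2u^\delta(t,s,X^\delta_t,X^\delta_s)\big|^2ds\,dt,\qquad J=J_m(0).$$
The noise is additive, so the $\delta$-derivatives of $X^\delta$ are bounded and $J_m$ is smooth. The next assumption is used only for lower bounds.

**Assumption 2.** There is $m\in C_b^\infty$ with $J_m'(0)\ne0$.

## 3 Variational formulation and temporal discretization

Let $h=T/N$, $t_k=kh$, $\Delta W_k=W_{t_{k+1}}-W_{t_k}$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_k}]$. Summation indices never exceed $N-1$. For a pair $(\mathcal Y,\mathcal Z)$, the scheme of [1] starts from $X_0^\pi=x_0$ and reads
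$$
\begin{aligned}
Y_k^\pi&=\mathcal Y(t_k,X_k^\pi),\qquad Z^\pi_{n,k}=\mathcal Z(t_n,t_k,X^\pi_n,X^\pi_k),\\
X^\pi_{k+1}&=X_k^\pi+h\,b(t_k,X^\pi_k,Y^\pi_k,Z^\pi_{k,k})+\Delta W_k,\\
R_n&=Y_n^\pi-h\sum_{k\ge n}f_{n,k}+\sum_{k\ge n}(Z^\pi_{n,k})^\top\Delta W_k-g(t_n,X^\pi_n,X^\pi_N),
\end{aligned}
$$
where $f_{n,k}=f(t_n,t_k,X^\pi_k,Y^\pi_k,Z^\pi_{n,k},Z^\pi_{k,k})$. The loss and the error are
$$L=h\sum_n\|R_n\|^2,$$
$$\mathcal E^2=\max_{n\le N}\|X_n^\pi-X_{t_n}\|^2+h\sum_n\|Y^\pi_n-Y_{t_n}\|^2+h^2\sum_{n\le k}\|Z^\pi_{n,k}-Z_{t_n,t_k}\|^2 .$$

Let $\mathcal C^d_\Lambda$ be the set of pairs whose scalar components are $\Lambda$-Lipschitz jointly in their arguments. For $\Lambda=\infty$ we take all Borel pairs of linear growth. Let $\mathcal C^0_\Lambda$ be the subset on which $\mathcal Z$ ignores its third argument $\xi$. We use $\mathcal C_\Lambda^0$ only when $g$, and hence $u^\delta$, does not depend on $\xi$. The index $q\in\{0,d\}$ thus counts the coordinates of $X_t$ that the network sees.

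For $\Lambda\ge1$ put $\rho=\min\{1,r_q\}$, where
$$r_0=(\Lambda h)^{1/2},\quad r_1=(\Lambda^{3/2}h)^{2/5},\quad r_2=\Big(\frac{\Lambda^2h}{\log(1/h)}\Big)^{1/3},\quad r_q=(\Lambda^2h)^{1/3}\ \ (q\ge3).$$
For $h<1$ we have $r_q\ge r_0$, so
$$\sqrt h\le\rho\,\max\{\Lambda^{-1/2},h^{1/2}\}.\tag{3.1}$$

## 4 Error analysis

Let $L_*$ be the infimum of $L$ over $\mathcal C_\Lambda^q$.

**Theorem 4.1.** *Let Assumption 1 hold and let $q\in\{0,d\}$. There are $c,C,h_0,\Lambda_0>0$ such that the following hold for all $h\le h_0$ and $\Lambda\in[\Lambda_0,\infty]$.*

*(i) Every pair in $\mathcal C^q_\Lambda$ satisfies*
$$\mathcal E^2\le C\rho\Big(\rho+\frac{L-L_*}{h}\Big).$$

*(ii) If Assumption 2 also holds, then $c\rho\le J-L_*/h\le C\rho$, and every pair in $\mathcal C^q_\Lambda$ with $L\le L_*+ch\rho$ satisfies*
$$c\rho\le\mathcal E\le C\rho .$$

The proof has four steps.

1. **Estimates for the Euler chain.** We count its visits to a small ball. We also show that the truncation error is almost orthogonal to every additive functional of the chain.
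2. **Expansion of the loss.** We show that $L/h$ equals $J$ plus a nonnegative defect, up to a term linear in the error.
3. **Control of the diagonal.** The Lipschitz bound and the visit count bound the error by the defect.
4. **A competitor.** We construct a pair whose loss is below that of the exact solution by a multiple of $h\rho$.

Throughout, $h$ is small. Let $W^{(q)}$ be a $q$-dimensional Brownian motion, with $W^{(0)}=0$.

**Lemma 4.1.** *Let $\Lambda\ge1$, $r_q\le1$ and $\varepsilon=\rho/\Lambda$. Then $h\le\varepsilon\le h^{1/3}$, and for each fixed $R\ge1$,*
$$\frac c\rho\le\nu_R:=\sum_{j\ge0:\ t_j\le\varepsilon}\mathbb P\big(|W^{(q)}_{t_j}|\le R\varepsilon\big)\le\frac{C_R}\rho .$$

*Proof.* With $\ell=\log(1/h)$, the definitions give:

| | $q=0$ | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|---|
| $\varepsilon$ | $(h/\Lambda)^{1/2}$ | $(h/\Lambda)^{2/5}$ | $(h/(\Lambda\ell))^{1/3}$ | $(h/\Lambda)^{1/3}$ |
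| $1/\rho$ | $\varepsilon/h$ | $\varepsilon^{3/2}/h$ | $\varepsilon^2\ell/h$ | $\varepsilon^2/h$ |

The first row gives $\varepsilon\le h^{1/3}$. The second row and $\rho\le1$ give $\varepsilon\ge h$. Put $a=\varepsilon^2/h$. Then $\nu_R$ is comparable to
$$1+\sum_{1\le j\le\varepsilon/h}\min\{1,(a/j)^{q/2}\}.$$
For $q=0$ the claim is immediate. For $q=1$ the sum is at most $2\varepsilon^{3/2}/h$, and each of its terms is at least $\sqrt\varepsilon$. For $q\ge3$ we have $1\le a\le\varepsilon/h$, and the sum is comparable to $a$.

For $q=2$ the sum is at most $a(1+\ell)$. The terms with $j\ge\max\{1,a\}$ contribute at least $ca\ell$, because $(\varepsilon/h)/\max\{1,a\}=\min\{\varepsilon/h,1/\varepsilon\}\ge h^{-1/3}$. Here we used $\varepsilon^2\ge h/\ell$. ∎

The next lemma requires no regularity of the drift. This keeps all later constants independent of $\Lambda$.

**Lemma 4.2.** *Let $\mathsf X_0=x$ and $\mathsf X_{k+1}=\mathsf X_k+h\beta_k(\mathsf X_k)+\Delta W_k$ on a horizon of length at most $T$, with $\beta_k$ Borel and $|\beta_k|\le K$. Let $\varphi,\varphi_j$ be Borel functions of linear growth. The following hold with $C=C(K,T,d)$.*

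*(a) For $k\ge1$,*
$$|\mathbb E[\varphi(\mathsf X_k)\Delta W_0]|\le Ch\,t_k^{-1/2}\big(P_{t_k}|\varphi|^{3/2}(x)\big)^{2/3},\qquad \big(P_{t_k}|\varphi|^{3/2}(x)\big)^{2/3}\le C\|\varphi(\mathsf X_k)\|.$$

*(b) Let $\Gamma_k$ be symmetric matrix fields that are bounded by $K$ and $K$-Lipschitz. Put*
$$\Phi=h\sum_j\varphi_j(\mathsf X_j),\qquad M=\tfrac12\sum_k\Gamma_k(\mathsf X_k):(\Delta W_k\Delta W_k^\top-hI).$$
*Then for every $\tau\in[h,T]$,*
$$|\mathbb E[\Phi M]|\le Ch\Big(\tau^{-1/2}\|\Phi\|+h\sum_{j\ge1}\min\big\{1,\sqrt{\tau/t_j}\big\}\|\varphi_j(\mathsf X_j)\|\Big).$$

*Proof.* Part (a) follows from a Duhamel expansion around Brownian motion. Part (b) uses time reversal, and gains a factor $\sqrt h$ over the Cauchy–Schwarz inequality. The details are in Appendix A. ∎

The process $X^\pi$ is such a chain, with $\beta_k(x)=b(t_k,x,\mathcal Y(t_k,x),\mathcal Z(t_k,t_k,x,x))$. We apply the lemma conditionally, restarting the chain at a grid time.

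**Decomposition of the residual.** Fix a pair in $\mathcal C^q_\Lambda$. A subscript $n,k$ on $u$ or its derivatives means evaluation at $(t_n,t_k,X^\pi_n,X^\pi_k)$. Set
$$e_k=Y^\pi_k-u_{k,k},\qquad\zeta_{n,k}=Z^\pi_{n,k}-\nabla u_{n,k},\qquad a_k=|e_k|+|\zeta_{k,k}|+h,\qquad\alpha_k=\|a_k\|,$$
$$F_{n,k}=f_{n,k}+h^{-1}(\mathbb E_ku_{n,k+1}-u_{n,k}).$$
The variable $F_{n,k}$ is a Borel function of $(X_n^\pi,X^\pi_k)$. Since $b$ is bounded, Taylor's formula shows that its second term equals
$$(\partial_su+\tfrac12\operatorname{tr}\nabla^2u)_{n,k}+\beta_k(X^\pi_k)^\top\nabla u_{n,k}+O(h).$$
Subtracting (2.2) gives, for all values of $(X_n^\pi,X^\pi_k)$,
$$|F_{n,k}|\le C(|\zeta_{n,k}|+a_k).\tag{4.1}$$
Taylor's formula also gives
$$u_{n,k+1}-\mathbb E_ku_{n,k+1}=\nabla u_{n,k}^\top\Delta W_k+\tfrac12\nabla^2u_{n,k}:(\Delta W_k\Delta W_k^\top-hI)+\eta_{n,k},$$
with $\mathbb E_k\eta_{n,k}=0$ and $\|\eta_{n,k}\|\le Ch^{3/2}$. Since $u_{n,N}=g(t_n,X^\pi_n,X^\pi_N)$, telescoping yields
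$$R_n=A_n-M_n-\sum_{k\ge n}\eta_{n,k},$$
where
$$A_n=e_n+\sum_{k\ge n}\zeta_{n,k}^\top\Delta W_k-\Phi_n,\qquad\Phi_n=h\sum_{k\ge n}F_{n,k},$$
$$M_n=\tfrac12\sum_{k\ge n}\nabla^2u_{n,k}:(\Delta W_k\Delta W_k^\top-hI).$$

We use four aggregate quantities: the defect $\mathcal A$, the diagonal error $\mathcal D$, the forward error $\mathcal X$, and the field error $\mathcal S$. They are
$$\mathcal A=\sum_n\|A_n\|^2,\qquad \mathcal D=h\sum_k\alpha_k,\qquad \mathcal X=\max_k\|X_k^\pi-X_{t_k}\|,$$
$$\mathcal S^2=h\sum_n\|A_n+\Phi_n\|^2=h\sum_n\|e_n\|^2+h^2\sum_{n\le k}\|\zeta_{n,k}\|^2 .$$
The functions $u$ and $\nabla u$ are Lipschitz, and $|\beta_k(X^\pi_k)-b^0(t_k,X^\pi_k)|\le Ca_k$. With the usual Grönwall argument for the Euler scheme, this gives
$$c(\mathcal X+\mathcal S)\le\mathcal E\le C(\mathcal X+\mathcal S),\qquad\mathcal X\le C(\mathcal D+\sqrt h).\tag{4.2}$$

The variable $M_n$ is orthogonal to $A_n+\Phi_n$. Moreover $\|M_n\|\le C\sqrt h$, $\|\sum_k\eta_{n,k}\|\le Ch$, and
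$$\sum_n\|M_n\|^2=\frac{h^2}2\sum_{n\le k}\|\nabla^2u_{n,k}\|^2=J+O(\mathcal X+\sqrt h).$$
Expanding $\|R_n\|^2$ and summing over $n$, we obtain
$$\Big|\frac Lh-J-\mathcal A-2\sum_n\mathbb E[\Phi_nM_n]\Big|\le C\big(\mathcal X+\sqrt{h\mathcal A}+\sqrt h\big).\tag{4.3}$$
For the exact pair $(\bar u,\nabla u)$ we have $e=0$, $\zeta=0$ and $\|\Phi_n\|\le Ch$. This pair lies in $\mathcal C^q_{\Lambda_0}$ for large $\Lambda_0$, so
$$L_*/h\le J+C\sqrt h .\tag{4.4}$$

**Lemma 4.3.** *For every pair in $\mathcal C^q_\Lambda$ and every $\tau\in[h,T]$,*
$$\Big|\frac Lh-J-\mathcal A\Big|\le C\sqrt\tau\,\mathcal D+C\tau^{-1/2}\big(\mathcal E+\sqrt{h\mathcal A}+\sqrt h\big).$$

*Proof.* Apply Lemma 4.2(b) conditionally on $\mathcal F_{t_n}$, take expectations, and use (4.1):
$$\sum_n|\mathbb E[\Phi_nM_n]|\le C\tau^{-1/2}h\sum_n\|\Phi_n\|+Ch^2\sum_{n<j}\min\Big\{1,\sqrt{\tfrac\tau{t_j-t_n}}\Big\}\big(\|\zeta_{n,j}\|+\alpha_j\big).$$
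We have $h\sum_n\|\Phi_n\|\le C(\mathcal S+\sqrt{h\mathcal A})$. The terms with $\zeta$ sum to at most $C\mathcal S$. Summing first over $n$, the terms with $\alpha$ give at most $C\sqrt\tau\,\mathcal D$. Now use (4.2) and (4.3). ∎

For a nonnegative sequence $y$ put
$$(\mathcal Ky)_k=\sum_{j>k}h(t_j-t_k)^{-1/2}y_j.$$
By Young's convolution inequality, $\mathcal K$ is bounded on $\ell^1$ and $\ell^2$, uniformly in $h$. Since $\sum_{0<i<n}(i(n-i))^{-1/2}\le\pi$, we have $(\mathcal K^2y)_k\le\pi h\sum_{j>k}y_j\le C(\mathcal Ky)_k$. One iteration and the discrete Grönwall inequality therefore give, for nonnegative $y$ and $w$,
$$y\le w+C\mathcal Ky\quad\Longrightarrow\quad y\le w+C'\mathcal Kw.\tag{4.5}$$

**Lemma 4.4.** *For $\Lambda\in[1,\infty]$, every pair in $\mathcal C_\Lambda^q$ satisfies*
$$\mathcal D+\mathcal E\le C\big(\rho+\sqrt{\rho\mathcal A}\big).$$

*Proof.* **Step 1: one evaluation date.** Let $\theta_{n,k}=h^{-1}\mathbb E_k[A_n\Delta W_k]$ for $k\ge n$. Bessel's inequality gives $h\sum_k\|\theta_{n,k}\|^2\le\|A_n\|^2$. By the definition of $A_n$,
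$$\zeta_{n,k}=\theta_{n,k}+\hat\zeta_{n,k},\qquad\hat\zeta_{n,k}=\sum_{j>k}\mathbb E_k[F_{n,j}\Delta W_k].$$
Lemma 4.2(a) and (4.1) give $\|\hat\zeta_{n,k}\|\le C\,\mathcal K(\|\zeta_{n,\cdot}\|+\alpha)_k$. By (4.5),
$$\|\zeta_{n,k}\|\le\vartheta_{n,k}+C(\mathcal K\alpha)_k,\qquad h\sum_{k\ge n}\vartheta_{n,k}^2\le C\|A_n\|^2,\tag{4.6}$$
where $\vartheta_{n,\cdot}=(1+C\mathcal K)\|\theta_{n,\cdot}\|$. Inserting this in (4.1) and summing over $k$ gives
$$\|e_n\|\le\|A_n+\Phi_n\|\le C\Big(\|A_n\|+h\sum_{j\ge n}\alpha_j\Big).\tag{4.7}$$

**Step 2: the diagonal.** We claim that there are numbers $\gamma_n\ge0$ with
$$\|\zeta_{n,n}\|\le\gamma_n+\tfrac14\alpha_n+C(\mathcal K\alpha)_n,\qquad h\sum_n\gamma_n\le C\big(\rho+\sqrt{\rho\mathcal A}\big).\tag{4.8}$$
By (4.6), the choice $\gamma_n=Ch^{-1/2}\|A_n\|$ always satisfies the first inequality. On an index set $I$ it contributes at most $C(h|I|\mathcal A)^{1/2}$ to $h\sum\gamma_n$. This proves (4.8) when $\rho=1$, without any Lipschitz property.

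Now let $\rho<1$, $\varepsilon=\rho/\Lambda$ and $\nu=\nu_1$. Keep the choice above for the indices with $t_n<\varepsilon$ or $t_n+\varepsilon\ge T$. For this set, $h|I|\le3\varepsilon\le3\rho$. Fix any other index $n$.

*Case I ($q=0$).* There are $\nu$ indices $i$ with $0\le t_n-t_i\le\varepsilon$. For each of them, $|\zeta_{n,n}-\zeta_{i,n}|\le C\Lambda\varepsilon=C\rho$. Averaging (4.6) over these $i$, we may take
$$\gamma_n=C\rho+\Big(\nu^{-1}\sum_{i\le n}\vartheta_{i,n}^2\Big)^{1/2}.$$
These terms contribute at most $C\rho+C\sqrt{\mathcal A/\nu}$, and $1/\nu\le C\rho$ by Lemma 4.1.

*Case II ($q=d$).* For $0\le t_k-t_n\le\varepsilon$ let $\Omega_k=\{|W_{t_k}-W_{t_n}|\le\varepsilon\}$. These events are independent of $\mathcal F_{t_n}$, and their probabilities sum to $\nu$. On $\Omega_k$ we have $|X^\pi_k-X^\pi_n|\le C\varepsilon$, and hence
$$|\zeta_{n,n}|\le C\rho+|\theta_{n,k}|+|\hat\zeta_{n,k}|.\tag{4.9}$$

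We bound the last term on $\Omega_k$ by an $\mathcal F_{t_n}$-measurable variable. Freeze $X^\pi_n$ and put
$$\psi_j(x)=|\mathcal Z-\nabla u|(t_n,t_j,X^\pi_n,x)+|\mathcal Z-\nabla u|(t_j,t_j,x,x)+|\mathcal Y-\bar u|(t_j,x)+h.$$
This function is $C\Lambda$-Lipschitz in $(t_j,x)$. It satisfies $\psi_j(X_j^\pi)=|\zeta_{n,j}|+a_j$ and $\psi_n(X^\pi_n)\le2a_n$. By (4.1) and Lemma 4.2(a),
$$|\hat\zeta_{n,k}|\le C\sum_{j>k}h(t_j-t_k)^{-1/2}\Psi_{j,k},\qquad\Psi_{j,k}=\big(P_{t_j-t_k}\psi_j^{3/2}(X^\pi_k)\big)^{2/3}.$$

If $t_j-t_n<2\varepsilon$, then $\Psi_{j,k}\le2a_n+C\Lambda\sqrt\varepsilon$ on $\Omega_k$. The weights of these $j$ sum to at most $C\sqrt\varepsilon$.

If $t_j-t_n\ge2\varepsilon$, then $t_j-t_k\ge(t_j-t_n)/2$. The kernel of $P_{t_j-t_k}$ is then at most $2^{d/2}$ times that of $P_{t_j-t_n}$. On $\Omega_k$, replacing $X_k^\pi$ by $X^\pi_n$ changes $\Psi_{j,k}$ by at most $C\rho$. The second inequality in Lemma 4.2(a) now gives $\Psi_{j,k}\le C\rho+C(\mathbb E_n\psi_j(X^\pi_j)^2)^{1/2}$.

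Hence, on $\Omega_k$,
$$|\hat\zeta_{n,k}|\le H_n:=C\rho+C\sqrt\varepsilon\,a_n+C\sum_{t_j-t_n\ge2\varepsilon}h(t_j-t_n)^{-1/2}\big(\mathbb E_n\psi_j(X^\pi_j)^2\big)^{1/2}.$$
By (4.6),
$$\|H_n\|\le C\big(\rho+\sqrt\varepsilon\,\alpha_n+(\mathcal K\alpha)_n+\varepsilon^{-1/2}\|A_n\|\big).$$

Multiply (4.9) by $\mathbf 1_{\Omega_k}$, apply $\mathbb E_n$, sum over $k$ and divide by $\nu$. The Cauchy–Schwarz inequality gives
$$|\zeta_{n,n}|\le C\rho+H_n+\Big(\nu^{-1}\sum_k\mathbb E_n|\theta_{n,k}|^2\Big)^{1/2}.$$
We have $h\nu\le2\varepsilon$, and $C\sqrt\varepsilon\le\frac14$ for small $h$. So we may take $\gamma_n=C\rho+C(h\nu)^{-1/2}\|A_n\|$. These terms again contribute at most $C\rho+C\sqrt{\mathcal A/\nu}$. This proves (4.8).

**Step 3: conclusion.** Adding (4.7) and (4.8) gives
$$\alpha_n\le h+C\|A_n\|+\gamma_n+(\tfrac14+Ch)\alpha_n+C(\mathcal K\alpha)_n .$$
Absorb the term in $\alpha_n$, apply (4.5) and sum over $n$. Since $h\le\sqrt h\le\rho$, this bounds $\mathcal D$ as claimed. Finally, (4.2) and (4.7) give $\mathcal E\le C(\mathcal D+\sqrt{h\mathcal A}+\sqrt h)$. ∎

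**Lemma 4.5.** *Under Assumptions 1 and 2 there is $c_*>0$ such that $L_*/h\le J-c_*\rho$ for all $\Lambda\ge\Lambda_0$ and $h\le h_0$.*

*Proof.* If $r_q>1$, decrease $\Lambda$ until $r_q=1$. This shrinks the class, leaves $\rho$ unchanged, and keeps $\Lambda\ge\Lambda_0$ for small $h$. So assume $r_q\le1$.

Choose $m$ with $J_m'(0)=-\kappa<0$. Let $\varepsilon=\rho/\Lambda$ and $\delta=c_1\rho$, with $c_1$ small. Define
$$\mathcal Y=\bar u^\delta,\qquad\mathcal Z=\nabla u^\delta+\delta\,m(s,x)\,\chi,\qquad\chi=\Big(1-\frac{|s-t|+|x-\xi|}\varepsilon\Big)_+ ,\tag{4.10}$$
omitting $|x-\xi|$ if $q=0$. The Lipschitz constants are at most $C+C\delta/\varepsilon=C+Cc_1\Lambda$. The pair therefore lies in $\mathcal C^q_\Lambda$ if $c_1$ is small and $\Lambda_0$ is large.

On the diagonal $\chi=1$, so $b$ and $f$ receive exactly the argument $\bar z^\delta+\delta m$ that appears in (2.2). In particular, $X^\pi$ is the Euler scheme for $X^\delta$. Repeat the derivation of (4.3) with $u^\delta$, $X^\delta$, $J_m(\delta)$ in place of $u$, $X$, $J$. In that notation,
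$$e_n=0,\qquad\zeta_{n,k}=\delta\,(m\chi)_{n,k},\qquad|F_{n,k}|\le C(|\zeta_{n,k}|+h),\qquad\mathcal X\le C\sqrt h.$$

The variable $\zeta_{n,k}$ vanishes unless $t_k-t_n\le\varepsilon$. When $q=d$ it also vanishes unless $|W_{t_k}-W_{t_n}|\le(1+\sup|b|)\varepsilon$. Lemma 4.1 and the Cauchy–Schwarz inequality give
$$h\sum_k\|\zeta_{n,k}\|^2\le C\frac{\delta^2h}\rho,\qquad\|\Phi_n\|\le Ch+C\sqrt\varepsilon\Big(\frac{\delta^2h}\rho\Big)^{1/2}=Ch+C\delta\sqrt{h/\Lambda}.$$
Thus $\mathcal A\le C(\delta^2/\rho+h)$ and $\sum_n\|\Phi_n\|\|M_n\|\le C(\sqrt h+\delta\Lambda^{-1/2})$. Since $J_m(\delta)\le J-\kappa\delta+C\delta^2$, inequality (4.3) gives
$$L/h\le J-c_1\rho\big(\kappa-Cc_1-C\Lambda^{-1/2}\big)+C\sqrt h .$$
Fix $c_1$ small. Then choose $\Lambda_0$ large and $h_0$ small, and use (3.1). ∎

**Proof of Theorem 4.1.** Lemma 4.3 with $\tau=T$ and Lemma 4.4 give
$$\mathcal A\le L/h-J+C\big(\rho+\sqrt{\rho\mathcal A}\big).$$
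By Young's inequality,
$$0\le\tfrac12\mathcal A\le L/h-J+C\rho .\tag{4.11}$$
With (4.4) this yields $\mathcal A\le C(\rho+(L-L_*)/h)$. Lemma 4.4 then proves (i), and the same bound for $\mathcal D^2$.

For (ii), the bounds on $J-L_*/h$ are (4.11) and Lemma 4.5. Suppose that $L\le L_*+\frac12c_*h\rho$. By the previous paragraph, $\mathcal A$, $\mathcal D$ and $\mathcal E$ are all at most $C\rho$. Lemmas 4.5 and 4.3, together with $\mathcal A\ge0$, give
$$\tfrac12c_*\rho\le J-L/h\le C\sqrt\tau\,\rho+C\tau^{-1/2}\big(\mathcal E+\sqrt h\big).$$
Fix $\tau$ with $C\sqrt\tau\le c_*/4$ and take $h_0\le\tau$. Then $\mathcal E+\sqrt h\ge c\rho$, with a constant $c$ that is unaffected by increasing $\Lambda_0$ or decreasing $h_0$. By (3.1) we can arrange $\sqrt h\le c\rho/2$. ∎

**Remark 4.1.** The tolerance in (ii) has the right order. The exact pair is within $Ch\rho$ of $L_*$, and its error is $O(\sqrt h)$. The lower bound thus concerns accurate minimization, and it does not predict the outcome of a short run of stochastic gradient descent. In the other direction, (i) shows that if $\rho\to0$, any pairs with $L=O(h)$ converge.

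We do not treat sampling error, unbounded drifts or state-dependent diffusion coefficients. In particular, Example 3 of [1] itself is not covered.

## 5 Neural network details

### 5.1 ReLU networks

Theorem 4.1 applies to each network in $\mathcal C_\Lambda^q$. The next statement shows that near-minimizers among networks are near-minimizers in the sense of that theorem.

**Proposition 5.1.** *For $\Lambda<\infty$, the infimum of $L$ over the ReLU networks of arbitrary size in $\mathcal C^q_\Lambda$ equals $L_*$.*

*Proof.* Let $\phi$ be a $\Lambda$-Lipschitz component. Let $(p_i)$ be dense in its domain and $(\omega_j)$ dense in the unit sphere. The function
$$\phi_n(p)=\min_{i\le n}\Big(\phi(p_i)+\Lambda\max_{j\le j_n}\omega_j^\top(p-p_i)\Big)$$
is a $\Lambda$-Lipschitz ReLU network. Choose $j_n$ so that the maximum is within $1/n$ of $|p-p_i|$ for $i\le n$ and $|p|\le n$. Then $\phi_n\to\phi$ locally uniformly, with a common linear growth bound. For fixed $h$ the scheme converges pathwise, and the loss converges by dominated convergence. ∎

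### 5.2 Scalability in the spatial dimension

The constants in Theorem 4.1 depend on $d$. In high dimension a single Brownian step has length about $\sqrt{dh}$, so a network can recognize the diagonal without being steep.

To isolate this effect, append $D$ independent Brownian coordinates $\widetilde X=\widetilde W$ to a given system. The coefficients ignore $\widetilde X$ and the new components of $Z$. The solution is then unchanged, and those components vanish.

**Theorem 5.2.** *Let the original system satisfy Assumptions 1 and 2. There are $c,h_0,\Lambda_0>0$, independent of $D$, with the following property. If $h\le h_0$, $D\ge2/h$ and $\Lambda\ge\Lambda_0$, then every pair in $\mathcal C^{d+D}_\Lambda$ with $L\le L_*+ch$ has $\mathcal E\ge c$.*

*Proof.* Let $\zeta$, $\theta$ and $a$ refer to the first $d$ components only. Include the stochastic sum against $\widetilde W$ in $A_n$, and hence in $\mathcal S$. This sum is orthogonal to $M_n$ and does not affect $\theta$.

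Given the path of $\widetilde W$, the first $d$ coordinates form a chain as in Lemma 4.2, and $F_{n,j}$ is a function of their values at steps $n$ and $j$. Apply that lemma with this additional conditioning and use Jensen's inequality. Then Lemma 4.3, inequality (4.4) and the case $\rho=1$ of Lemma 4.4 hold with constants independent of $D$. None of them uses a Lipschitz bound on the pair.

In (4.10) take $\chi=(1-|\tilde x-\tilde\xi|)_+$, and set the new components of $\mathcal Z$ to zero. The Lipschitz constant is bounded independently of $D$ and $h$. For $k>n$, the chi-square tail bound gives
$$\mathbb P\big(|\widetilde W_{t_k}-\widetilde W_{t_n}|\le1\big)\le\mathbb P\big(|\widetilde W_1|^2\le D/2\big)\le e^{-D/16}\le h^2 .$$
In the notation of Lemma 4.5, we get $\|\zeta_{n,n}\|\le C\delta$ and $\|\zeta_{n,k}\|\le Ch$ for $k>n$. Hence $\|\Phi_n\|\le Ch$ and $\mathcal A\le C(\delta^2+h)$. By (4.3),
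$$L_*/h\le J-\kappa\delta+C\delta^2+C\sqrt h.$$
Fix $\delta$ small and conclude as in the proof of Theorem 4.1, with $\rho=1$. ∎

## 6 Examples

Put $B(s,x)=\partial_vb(s,x,\bar u(s,x),\bar z(s,x))$.

### 6.1 The two introductory examples

In Example 1.1, $u=u(s,x)$ solves $\partial_su+\frac12\operatorname{tr}\nabla^2u+\lambda^\top\nabla u=0$. Take $m=\lambda u/|\lambda|^2$. Then $u^\delta=(1+\delta(T-s))u$, which is the perturbation used in [15, Proposition 3.1], and
$$J_m'(0)=\int_0^Ts(T-s)\,\mathbb E|\nabla^2u(s,X_s)|^2ds .$$
This is positive, because $X_s$ has full support and a bounded non-constant $g$ is not affine.

In Example 1.2, $u^\delta=t\sin(w^\top x)$ for every $\delta$ and $m$. Therefore
$$J_m(\delta)=\mathbb E\int_0^TQ(s,X^\delta_s)\,ds,\qquad Q(s,x)=\tfrac16s^3|w|^4\sin^2(w^\top x).$$
Let $V\in C_b^\infty$ solve $\partial_sV+\frac12\operatorname{tr}\nabla^2V+(b^0)^\top\nabla V+Q=0$ with $V(T,\cdot)=0$. Itô's formula gives
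$$J_m(\delta)-J=\mathbb E\int_0^T\big((b^\delta-b^0)^\top\nabla V\big)(s,X_s^\delta)\,ds.$$
For $m=B^\top\nabla V$ we obtain $J_m'(0)=\mathbb E\int_0^T|B^\top\nabla V|^2(s,X_s)\,ds$. The matrix $B$ is invertible and $X_s$ has full support. So this derivative could vanish only if $\nabla V\equiv0$, which would make $Q$ independent of $x$.

Both examples thus satisfy Assumptions 1 and 2 for every $d$, $T$ and $x_0$, however weak the coupling.

### 6.2 General coupled systems

The function $u$ does not depend on $x_0$, so we may regard $J=J(x_0)$ as a smooth function of the starting point.

**Proposition 6.1.** *Let Assumption 1 hold. If $p:=B(0,x_0)^\top\nabla J(x_0)\ne0$, then Assumption 2 holds. In particular, when $\partial_vb$ is invertible, Assumption 2 can fail only at critical points of $J$.*

*Proof.* Take $m(s)=\eta^{-1}\phi(s/\eta)\,p$, where $\phi\ge0$ is smooth, is supported in $[0,1]$ and has integral one. A dot denotes $\partial_\delta$ at $\delta=0$.

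The function $\dot u$ solves the linearization of (2.2), with zero terminal value and source $(B^\top\nabla u+\partial_vf)^\top m$. The source vanishes for $s\ge\eta$, and for every $k$ it is bounded in $L^1(ds;C_b^k)$ uniformly in $\eta$. By the Grönwall argument of Theorem 2.1, $\dot u=0$ for $s\ge\eta$, and $\dot u$ and its spatial derivatives are bounded uniformly in $\eta$. Consequently
$$\tfrac d{ds}\dot X_s=\nabla b^0(s,X_s)\dot X_s+B(s,X_s)m(s)+O(\mathbf 1_{s\le\eta}),\qquad\dot X_0=0.$$
Thus $\dot X$ is uniformly bounded, and for each $s>0$ we have $\dot X_s\to(\partial_{x_0}X_s)B(0,x_0)p$ as $\eta\to0$. Dominated convergence gives $J_m'(0)\to|p|^2>0$. ∎

### 6.3 Comparison with existing results

The bound of Bender and Flierl for strongly coupled FBSDEs [13, Theorem 3.1] allows state-dependent noise. Its discretization term grows exponentially in the squared Lipschitz constant of the network, and their Remark 3.4 notes that this constant must be controlled for the bound to give convergence. That is a sufficient condition. For the Volterra solver, Theorem 4.1 gives a condition that is necessary and sufficient, together with the exact rate.

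The loss of accuracy is a property of the joint minimization. For comparison, Desmettre [9] constructs discrete equilibria for a class of time-inconsistent control problems and proves first-order convergence.

## A Proof of Lemma 4.2

We use two classical inequalities.

- For a standard Gaussian vector $G$ and smooth $H$, $\ \mathbb E|H(G)-\mathbb EH(G)|^{3/2}\le C\,\mathbb E|\nabla H(G)|^{3/2}$ [16].
- For a square-integrable martingale $S$ started at zero, with predictable quadratic variation $\langle S\rangle$, $\ \mathbb E|S|^{3/2}\le C\,\mathbb E\langle S\rangle^{3/4}$ [17].

Using time reversal to avoid differentiating a rough function is an idea familiar from [18].

**Change of measure.** Let $s_k=t_k+h/2$. Define $U$ by $U_0=x$ and
$$dU_r=2\beta_k(\mathsf X_k)\mathbf 1_{[t_k,s_k)}(r)\,dr+dW_r\qquad\text{on }[t_k,t_{k+1}).$$
Then $U_{t_k}=\mathsf X_k$. By Girsanov's theorem, $U$ is a Brownian motion under an equivalent measure $\mathbb Q$. Each moment of $d\mathbb P/d\mathbb Q$ and of its inverse is bounded in terms of $K$ and $T$. Write $\|\cdot\|_*$ for the $L^{3/2}(\mathbb Q)$ norm. Hölder's inequality gives
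$$\mathbb E|\xi\xi'|\le C\|\xi\|_*\|\xi'\|_{L^4(\mathbb P)},\qquad\|\xi\|_*\le C\|\xi\|.\tag{A.1}$$
Since $\|\varphi(\mathsf X_k)\|_*=(P_{t_k}|\varphi|^{3/2}(x))^{2/3}$, this proves the second inequality in (a).

**Proof of (a).** For $i>j$ and Borel $\psi$ of linear growth,
$$\big\|(\mathbb E^{\mathbb Q}_{j+1}-\mathbb E^{\mathbb Q}_j)\psi(\mathsf X_i)\big\|_*\le C\sqrt h\,(t_i-t_j)^{-1/2}\|\psi(\mathsf X_i)\|_* .\tag{A.2}$$
For $i=j+1$ this is immediate. Otherwise, apply the first classical inequality to $P_{t_i-t_{j+1}}\psi$, conditionally on $\mathsf X_j$, and use $|\nabla P_r\psi|\le Cr^{-1/2}(P_r|\psi|^{3/2})^{2/3}$.

Let $w_j(y)$ be the $\mathbb P$-expectation of $\varphi(\mathsf X_k)$ for the chain started from $y$ at step $j$. For $j<k$ put
$$V_j=w_{j+1}(\mathsf X_{j+1})-P_hw_{j+1}(\mathsf X_j),\qquad \varrho_j=w_j-P_hw_{j+1}.$$
The one-step density is $G_j=\exp\big(2\beta_j^\top(U_{s_j}-U_{t_j})-h|\beta_j|^2\big)$, with $\beta_j$ evaluated at $\mathsf X_j$. We have $\varrho_j(\mathsf X_j)=\mathbb E_j^{\mathbb Q}[V_j(G_j-1)]$ and $\mathbb E^{\mathbb Q}_j|G_j-1|^3\le Ch^{3/2}$. Hence $\|\varrho_j(\mathsf X_j)\|_*\le C\sqrt h\,\|V_j\|_*$.

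Iterating $w_j=P_hw_{j+1}+\varrho_j$ gives
$$V_j=(\mathbb E^{\mathbb Q}_{j+1}-\mathbb E^{\mathbb Q}_j)\Big(\varphi(\mathsf X_k)+\sum_{j<i<k}\varrho_i(\mathsf X_i)\Big).$$
By (A.2),
$$\|V_j\|_*\le C\sqrt h\,(t_k-t_j)^{-1/2}\|\varphi(\mathsf X_k)\|_*+C\sum_{j<i<k}h(t_i-t_j)^{-1/2}\|V_i\|_* .$$
Now (4.5) and the convolution bound preceding it yield
$$\|V_j\|_*\le C\sqrt h\,(t_k-t_j)^{-1/2}\|\varphi(\mathsf X_k)\|_* .\tag{A.3}$$
Since $\mathbb E[\varphi(\mathsf X_k)\Delta W_0]=\mathbb E[V_0\Delta W_0]$, part (a) follows from (A.1) and (A.3).

**Proof of (b).** Now let $w_{k+1}(y)$ be the expectation of $h\sum_{j>k}\varphi_j(\mathsf X_j)$ for the chain started from $y$ at step $k+1$. Split $\Delta W_k=B_k+B'_k$ at time $s_k$, and put
$$z_k=\nabla P_{h/2}w_{k+1}(U_{s_k})=\tfrac2h\,\mathbb E\big[w_{k+1}(\mathsf X_{k+1})B_k'\mid\mathcal F_{s_k}\big].$$
The same formula holds under $\mathbb Q$, because there is no drift on $[s_k,t_{k+1})$. In it we may subtract any $\mathcal F_{t_k}$-measurable variable from $w_{k+1}(\mathsf X_{k+1})$.

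Subtracting the conditional mean under $\mathbb P$ leaves $\mathbb E_{k+1}\Phi-\mathbb E_k\Phi$, and Bessel's inequality gives the first bound below. Subtracting the conditional mean under $\mathbb Q$ and applying (A.3) to each $\varphi_j$ gives the second:
$$h\sum_k\|z_k\|^2\le2\|\Phi\|^2,\qquad\|z_k\|_*\le C\sum_{j>k}h(t_j-t_k)^{-1/2}\|\varphi_j(\mathsf X_j)\| .\tag{A.4}$$

Gaussian integration by parts gives
$$\mathbb E_k\big[w_{k+1}(\mathsf X_{k+1})(\Delta W_k\Delta W_k^\top-hI)\big]=h^2\,\nabla^2P_hw_{k+1}\big(\mathsf X_k+h\beta_k(\mathsf X_k)\big)=2h\,\mathbb E_k[z_kB_k^\top].$$
Therefore
$$h^{-1}\mathbb E[\Phi M]=\sum_k\mathbb E\big[z_k^\top\Gamma_k(\mathsf X_k)B_k\big].$$
The vectors $\Gamma_k(\mathsf X_k)B_k$ and $\Gamma_k(U_{s_k})(U_{s_k}-U_{t_k})$ differ by $O(h)$ in $L^2$. By (A.4), exchanging them changes the sum by at most $C\|\Phi\|$. Next write
$$U_{s_k}-U_{t_k}=\hat B_k+\frac h{2s_k}(U_{s_k}-x).$$
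We estimate the contributions of the two terms separately.

Under $\mathbb Q$, the Brownian bridge decomposition shows that $\hat B_k$ is centred Gaussian, has covariance at most $\frac h2I$, and is independent of $(U_r)_{r\ge s_k}$. The vector $z_k$ is a function of $U_{s_k}$ alone. Hence
$$S=\sum_kz_k^\top\Gamma_k(U_{s_k})\hat B_k$$
is the terminal value of a $\mathbb Q$-martingale in reversed time, with $\langle S\rangle\le Ch\sum_k|z_k|^2$. By (A.1), the second classical inequality and (A.4),
$$\mathbb E|S|\le C\|S\|_*\le C\Big\|\Big(h\sum_k|z_k|^2\Big)^{1/2}\Big\|_*\le C\|\Phi\| .$$

By (A.1), the second term contributes at most $C\sum_khs_k^{-1/2}\|z_k\|_*$. By the first bound in (A.4), the indices with $t_k\ge\tau$ give at most $C\tau^{-1/2}\|\Phi\|$. For the remaining indices use the second bound in (A.4), together with
$$\sum_{k<j,\ t_k<\tau}h\,s_k^{-1/2}(t_j-t_k)^{-1/2}\le C\min\big\{1,\sqrt{\tau/t_j}\big\}.$$
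To check this last estimate, note that the sum is always bounded by a constant. If $t_j\ge2\tau$, then $t_j-t_k\ge t_j/2$ and $\sum_{t_k<\tau}hs_k^{-1/2}\le C\sqrt\tau$.

Collecting the terms proves (b). ∎
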